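# EMISSION FORCES CLOSURE, DILATION ESCAPES IT: GAUGE BOUNDARIES FOR ARBITRARY ACTIONS AND UNLIMITED CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether a long context can make up for a gauge missing from an equivariant latent state depends on the symmetry group. For free actions and an exact innovation kernel, an error-free memoryless equivariant emitter is known to exist precisely when the invariant code determines the gauge. We extend this equivalence to every Borel action of a Polish group, with the gauge determined up to an explicit subgroup. The extension follows from an inequality that allows both emission error and an inexact kernel. We then let the emitter read arbitrarily long windows and ask only for vanishing error. For free actions, the equivalence survives exactly on distal groups. For arbitrary actions of a Lie group, context never lowers the steady-state error if and only if all adjoint eigenvalues have modulus one. The same condition decides whether every exact time-invariant encoder is a predictive state. It holds for SE(3) and fails for Sim(3). On connected Lie groups of polynomial growth, we also prove a nonstationary bound for windows of length $m$ over $T$ steps, with a remainder of optimal order $m\log T/T$.

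## 1 INTRODUCTION

An equivariant world model splits its state into a latent pose $U_t$ and an invariant code $V_t$. The latent pose can differ from the physical pose $q_t$ by a gauge $C_t=q_t^{-1}U_t$. Anonymous (2026, Theorem 4.2) proved that an equivariant map can emit the next observation from the latent and the next innovation if and only if $C_t$ is a function of $V_t$. We ask how far this necessity extends.

**Four restrictions.** That theorem assumes a *free* action, an *exact* innovation kernel, an *error-free* emitter, and a *memoryless* emitter. Symmetric objects violate the first assumption, and fitted models violate the next two. A decoder that attends to earlier states violates the fourth, and it might recover a gauge that the current code has lost.

The first three restrictions can be removed for every Polish group. The fourth depends on the group, because transport moves the gauge by conjugation. If conjugation contracts some direction, recent innovations can determine the gauge while the code knows nothing about it. We show that for Lie groups this is the only way in which context can give a lasting advantage.

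**Contributions.**

1. We prove the emission–gauge equivalence for all Borel actions of Polish groups, with a quantitative form for arbitrary errors and kernels (Theorem 4.1). The earlier theorem is its free, exact, zero-error case.
2. We characterize when the equivalence survives unlimited context. For free actions the characterization covers all Polish groups (Theorem 4.2). For arbitrary actions in steady state it covers all Lie groups (Theorems 3.1 and 4.3).
3. We bound what context can contribute without freeness, stationarity or an exact kernel. Both remainder terms have optimal order (Theorem 5.1).
4. We identify the Lie groups on which every exact time-invariant encoder is gauge closed and predictive, with no emission hypothesis (Theorem 6.1).

## 2 SETUP: GAUGE, CONTEXT, AND DILATION

Let $G$ be a Polish group with a Borel action on a standard Borel space $O$. Identities between random variables are almost sure. Observations $O_t$, poses $q_t\in G$ and shapes $W_t\in\mathsf W$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. In all examples the observations generate the filtration. The space $\mathsf W$ is standard Borel, and
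$$O_t=q_t\cdot s(W_t)$$
for a Borel map $s:\mathsf W\to O$. Stabilizers are unrestricted. The latent is an adapted pair $(U_t,V_t)\in G\times Z$, where $Z$ is any measurable space. Put
$$\Delta_{t+1}=q_t^{-1}q_{t+1},\qquad J_{t+1}=(W_{t+1},\Delta_{t+1}),\qquad C_t=q_t^{-1}U_t .$$
With $y(w,\delta)=\delta\cdot s(w)$ and $Y_{t+1}=y(J_{t+1})$, we have $O_{t+1}=U_tC_t^{-1}\cdot Y_{t+1}$.

A *model* consists of these data and a probability kernel $K$ from $Z$ to $\mathsf W\times G$. Its kernel defect is
$$\kappa_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(J_{t+1}\mid\mathcal F_t)\,\|\,K(V_t)\big).$$

**Definition 2.1 (Contracts).** We use the following conditions only where stated.

- **(K)** Exact kernel: $\kappa_t=0$ for all $t$.
- **(U)** Exact updates: $U_{t+1}=U_t\Delta_{t+1}$ and $V_{t+1}=\Phi(V_t,J_{t+1})$ for one measurable $\Phi$.
- **(S)** Steady law: the law of $(V_t,C_t)$ does not depend on $t$.

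A model satisfying all three is *steady*. Under (U),
$$C_{t+1}=\Delta_{t+1}^{-1}C_t\Delta_{t+1}.\tag{1}$$

A model is *free aligned* if $O=G\times\mathsf W$, the group acts on the first factor, and $s(w)=(e,w)$. The F+ class of Anonymous (2026) consists of free aligned models satisfying (K), with $G$ locally compact.

**Emitters.** A window-$m$ emitter is a measurable map from $(U_{t-m:t},V_{t-m:t},J_{t-m+1:t+1})$ to $O$, common to all $t\ge m$. It is equivariant if multiplying every $U$ on the left by $g$ moves its output by $g$. Suppose that $m=0$ or that (U) holds. Taking $g=U_t^{-1}$ shows that the outputs of equivariant emitters are exactly the variables
$$U_t\cdot B(R_t^m),\qquad R_t^m=(V_{t-m},J_{t-m+1:t+1}),$$
with $B$ measurable.

**Errors.** A *loss* is a $G$-invariant, jointly Borel metric $d\le1$ on $O$. The 0–1 loss is always one. In a free aligned model, the *pose loss* between $(p,w)$ and $(p',w')$ is $\min\{1,d_G(p,p')\}$ if $w=w'$, and $1$ otherwise. Here $d_G$ is a compatible left-invariant metric. On a Lie group we take it Riemannian, infinite between components, and write $|g|=d_G(e,g)$.

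Let $\tau\ge0$ be a random start time independent of the model. A window of length $m$ ends at $\sigma=\tau+m$. The emission error and the gauge error are
$$\varepsilon_m=\inf_B\mathbb E\,d\big(B(R^m_\sigma),\,C_\sigma^{-1}Y_{\sigma+1}\big),\qquad
\gamma_m=\inf_\chi\mathbb E\,d\big(\chi(V_\sigma)^{-1}Y_{\sigma+1},\,C_\sigma^{-1}Y_{\sigma+1}\big),$$
where $\chi:Z\to G$ is measurable. The readout $\chi$ sees only the current code, so $m$ affects $\gamma_m$ only through the evaluation time. For a free action and 0–1 loss, $\gamma_m=\inf_\chi\mathbb P(C_\sigma\ne\chi(V_\sigma))$.

**Definition 2.2 (Closure properties).** The *innovation core* at $v$ is the subgroup
$$N(v)=\{g\in G:\ g\cdot y(j)=y(j)\text{ for }K(v)\text{-almost every }j\}.$$

- $\mathrm{GC}_{\rm core}$: one measurable $\chi$ satisfies $C_t\in N(V_t)\chi(V_t)$ for all $t$.
- $\mathrm{GC}_{\rm pt}$: one measurable $\chi$ satisfies $C_t=\chi(V_t)$ for all $t$.
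- $\mathrm{EC}_{\rm eq}$: one equivariant window-0 emitter outputs $O_{t+1}$ for all $t$.
- $\mathrm{EC}_\infty$: $\inf_m\varepsilon_m=0$, for the given loss and a given $\tau$ that charges every time.

The latent is a *predictive state* if $\mathcal L(O_{t+1:\infty}\mid\mathcal F_t)$ is a measurable function of $(U_t,V_t)$ for each $t$.

**Groups.** Lie groups are real and second countable, and need not be connected. A *dilation* is an element $g$ for which $\mathrm{Ad}_g$ has an eigenvalue of modulus different from one. Compact, nilpotent, discrete and Euclidean motion groups are dilation-free. Similarity groups, affine groups and $\mathrm{SL}_n(\mathbb R)$ with $n\ge2$ contain dilations. A connected Lie group is dilation-free, or of type R, if and only if it has polynomial volume growth (Guivarc'h, 1973; Jenkins, 1973). A Polish group is *distal* if $e$ lies in the closure of no conjugacy class other than $\{e\}$.

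## 3 A DILATION LETS CONTEXT REPLACE CLOSURE

**Theorem 3.1 (A steady gauge stored in the context).** *Let $G$ be a Lie group containing a dilation. There is a steady free aligned model with an equivariant history encoder, a constant code, and i.i.d. two-valued innovations such that, for the pose loss,*
$$\varepsilon_0>0,\qquad \varepsilon_m\le A\lambda^m\quad(m\ge0),$$
*with $A<\infty$ and $\lambda<1$. Point closure fails, and the latent is not a predictive state.*

*Construction sketch.* Choose $h\ne e$ and $g$ so that $h_n=g^nhg^{-n}$ tends to $e$ geometrically. For independent fair bits $b_t$, set
$$x_t=h_0^{b_t}h_1^{b_{t-1}}h_2^{b_{t-2}}\cdots,\qquad C_t=x_tgx_t^{-1},\qquad \Delta_t=g^{-1}h^{-b_t}.\tag{2}$$
This is a nonconstant stationary solution of (1). The last $m$ increments determine it up to an exponentially small error. Future increments are independent of it, so a constant code supports an exact kernel. Appendix A gives the verification. □

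## 4 THE EMISSION–GAUGE BOUNDARY

### 4.1 Arbitrary actions, errors and kernels

**Theorem 4.1 (General emission–gauge equivalence).** *For every model, loss and start time, with $\kappa=\mathbb E\kappa_\tau$,*
$$\varepsilon_0\ \le\ \gamma_0\ \le\ \varepsilon_0+\big(\sqrt{\varepsilon_0}+\sqrt\kappa\big)^2 .\tag{3}$$
*If (K) holds and $\tau$ charges every time, then*
$$\boxed{\ \varepsilon_0=0\iff\mathrm{EC}_{\rm eq}\iff\mathrm{GC}_{\rm core}.\ }$$
*Under (K) the upper bound is $\gamma_0\le2\varepsilon_0$, and the factor two is optimal.*

*Proof idea.* Draw a second gauge from the conditional law of the first given the code. With an exact kernel, the emitter has the same expected error for both. The triangle inequality then bounds their mutual discrepancy. Fixing the randomness of the second draw gives $\chi$. An inexact kernel costs one change of measure. See Appendix B.2. □

For a free action $N(v)=\{e\}$, and we recover Anonymous (2026, Theorem 4.2). The core can also be trivial when no observation has a trivial stabilizer. For SO(3) acting on the sphere, it is trivial unless $y_\#K(v)$ is carried by one antipodal pair. Outside that case, emission still forces point closure.

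### 4.2 Unlimited context

**Theorem 4.2 (Context boundary for free actions).** *A Polish group is distal if and only if*
$$\mathrm{EC}_\infty\iff\mathrm{GC}_{\rm pt}$$
*holds, for the pose loss, in every free aligned model satisfying (K) and (U).*

Here the emitters need never be exact, their windows may grow without bound, and no convergence rate is required. Freeness matters because a symmetric observation can hide a difference between two gauges. In steady state we remove freeness by proving a conditional independence statement, which also covers positive errors.

An *isometric series* is a chain $\{e\}=G_0\le\dots\le G_k=G$ of closed normal subgroups in which each $G_i/G_{i-1}$ has a compatible left-invariant metric preserved by conjugation by $G$.

**Theorem 4.3 (Context boundary for arbitrary actions).** *For a Lie group $G$, the following are equivalent.*

1. *$G$ is dilation-free.*
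2. *Every steady model satisfies $\mathcal L(C_t\mid V_0,J_{1:t+1})=\mathcal L(C_t\mid V_t)$ for all $t$.*
3. *For every steady model and every loss, $\varepsilon_m=\varepsilon_0$ for all $m$.*
4. *For every steady model and every loss, $\mathrm{EC}_\infty\iff\mathrm{GC}_{\rm core}$.*

*Statements 2–4 hold for every Polish group with an isometric series.*

The theorem assumes no moments, ergodicity, or continuity of the action.

*Proof roadmap.* A dilation-free Lie group has an isometric series. Within one layer, compare the conditional laws of the gauge given windows of lengths $t$ and $t-1$. Transport keeps their distance constant in $t$, while stationarity and orthogonality of conditional expectations force it to zero. The two laws therefore agree from the first step. Induction through the layers gives statement 2. Theorem 3.1 supplies the converse. Appendices B.4–B.6 contain the proof. □

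**Table 1:** No contract can be dropped from statement 4. In each row $G=\mathbb Z/2$, $q_t=0$, the loss is 0–1, and $\beta,b_0,b_1,\dots$ are independent fair bits. The other contracts hold and $\mathrm{GC}_{\rm core}$ fails. The first three rows are free aligned.

| Removed contract | Model | Error with context |
|---|---|---|
| Exact kernel | $W_t=C_t=\beta$, $V_t=\star$ | zero at $m=0$ |
| Update of $U$ | $W_t=C_t=b_t$, $V_t=\star$ | zero at $m=1$ |
| Update of $V$ | $W_0=(\beta,b_0)$, later $W_t=b_t$; $C_t=\beta$; $V_t=\beta$ if $b_t=1$, otherwise $\star$ | $2^{-m-2}$ |
| Steady law | $W_0=C_t=\beta$, $V_t=t$; later observations are deterministic, with $O_1$ in a free orbit and $O_t$ fixed by $G$ for $t\ge2$ | zero at $m=1$ |

## 5 WHAT CONTEXT BUYS OVER A FINITE HORIZON

Outside steady state, a window can retain gauge information that the code has just discarded. With an inexact kernel, it can also collect information that leaks through the innovations. The next bound accounts for both effects.

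**Theorem 5.1 (Finite-horizon closure).** *Let $G$ be a connected Lie group of polynomial growth, and let $L\ge1$. There is a constant $A$, depending only on $G$, its metric and $L$, with the following property. Suppose that a model satisfies (U) and*
$$\mathbb E|C_0|\le L,\qquad \mathbb E|\Delta_t|\le L,\qquad d(g\cdot s(w),s(w))\le L|g|$$
*for all $t,g,w$. Let $1\le m<T$, let $\tau$ be uniform on $\{0,\dots,T-1\}$, and put $\bar\kappa=T^{-1}\sum_{t=0}^{T+m-1}\kappa_t$. Then*
$$\gamma_m\ \le\ 3\varepsilon_m+2(m+1)\bar\kappa+A\,\frac{m\log T}{T}.\tag{4}$$

*Proof idea.* Perturb the initial gauge by noise of polynomially small radius. Conjugation expands this noise at most polynomially and preserves Haar measure. The information supplied by a window is then a difference of conditional entropies, plus a kernel defect. After averaging over time, only $m$ terms at each end remain. Each lies in a range of length $O(\log T)$. See Appendix C.1. □

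The coefficient of $\bar\kappa$ must grow linearly in $m$, even for SO(2) (Example C.1). For SE(2) and $m\le\sqrt T$, the order $m\log T/T$ cannot be reduced, whatever constant replaces 3 (Example C.2). On every other connected Lie group, meaning one without polynomial growth, Theorem 3.1 violates (4) when first $T$ and then $m$ tend to infinity.

## 6 WHEN TIME INVARIANCE PRODUCES CLOSURE

The hidden-gauge example of Anonymous (2026, Theorem 3.2) reads its gauge from the first observation. We now consider encoders that have no distinguished first observation.

Suppose that observations, poses and shapes are defined for all $t\in\mathbb Z$, that $(J_t)_{t\in\mathbb Z}$ is stationary, and that $\mathcal F_t=\sigma(O_u:u\le t)$. A model is *exact and time-invariant* if, for $t\ge0$, it satisfies (K), (U) and
$$(U_t,V_t)=F(O_t,O_{t-1},\dots).$$
Here $F$ is one measurable map, defined on an invariant Borel set of pasts and equivariant for the action $g\cdot(u,v)=(gu,v)$. The poses need not be stationary.

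**Theorem 6.1 (Automatic closure).** *For a Lie group $G$, the following are equivalent.*

1. *$G$ is dilation-free.*
2. *Every exact time-invariant model has $\mathrm{GC}_{\rm pt}$.*
3. *The latent of every exact time-invariant model is a predictive state.*

*Proof idea.* Equivariance makes the gauge a function of the past innovations. By Theorem 4.3, those innovations reveal nothing about it beyond the current code. Hence the code determines it. Appendix D gives the details. □

For rigid motions, such an encoder is therefore closed without calibration. Once scalings are added to the group, it can meet every one of these contracts and still fail to be predictive.

## 7 RELATED WORK

**Equivariant emission.** The framework, the free equivalence, the transport law (1), and the passage from point closure to predictive sufficiency are due to Anonymous (2026). Bloem-Reddy & Teh (2020) represent equivariant conditional laws using auxiliary noise, and Lawrence et al. (2025) extend this to inputs with stabilizers. Their noise may be chosen, whereas our emitter is driven by the given innovation. Wang et al. (2023) bound the error caused by a mismatched symmetry. Our bounds concern a correct symmetry and an incomplete code.

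**Invariance principles.** Statement 2 of Theorem 4.3 belongs to a family of results saying that, without contraction, a stationary conditional law does not depend on the past. Ledrappier (1986), Crauel (1993) and Avila & Viana (2010) prove such results under hypotheses on Lyapunov exponents. Furstenberg (1998) treats distal actions on compact spaces. The closest precursor of our one-layer step, Lemma B.2, is the relative isometric ergodicity of Bader & Furman (2014, Theorem 2.7). We prove the Markov-driven form needed here directly. Related regularity results and counterexamples for cohomological equations appear in Pollicott & Walkden (2001) and Butler (2018). Our contribution is the classification for emission and closure, together with the finite-horizon rates.

**Borrowed tools.** The relation between distality, adjoint eigenvalues and growth is classical (Conze & Guivarc'h, 1974; Rosenblatt, 1979; Abels, 1981). Lemmas B.4 and B.5 are versions of that structure theory, with proofs included. The two-copy argument follows the idea behind the factor two of Cover & Hart (1967). The product in (2) is the standard backward iteration of contracting random maps (Diaconis & Freedman, 1999).

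## 8 LIMITATIONS AND CONCLUSION

The errors are infima over measurable maps, so context may still help a decoder of limited capacity. We make no claim about training. The context theorems require exact updates. For general Polish groups and arbitrary actions, we prove only that an isometric series is sufficient. The numerical constants in (4) are not claimed to be optimal.

Within this scope, equivariant emission forces the code to carry the gauge, up to the innovation core, for every action. The conclusion is stable under emission and kernel errors. In steady state on a Lie group, it survives unlimited context exactly when the group has no dilation.

## A VERIFICATION OF THE DILATION CONSTRUCTION

*Proof of Theorem 3.1.* The constant $A$ may change from line to line. Invert the dilation $g$ if necessary, so that $\mathrm{Ad}_g$ has an eigenvalue of modulus below one. There is then a nonzero real subspace of the Lie algebra on which $\|\mathrm{Ad}_g^n\|\le A\lambda^n$, with $\lambda<1$. Choose a small nonzero $X$ in it, so that $h=\exp X$ satisfies $h^2\ne e$. The elements $h_n=g^nhg^{-n}=\exp(\mathrm{Ad}_g^nX)$ satisfy $|h_n|\le A\lambda^n$.

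Let $(b_t)_{t\in\mathbb Z}$ be independent fair bits. The left-invariant Riemannian metric is complete, so the product $x_t$ in (2) converges. All its partial products lie in one compact ball. We have $x_{t+1}=h^{b_{t+1}}gx_tg^{-1}$, and hence
$$C_{t+1}=(h^{b_{t+1}}g)\,C_t\,(h^{b_{t+1}}g)^{-1}=\Delta_{t+1}^{-1}C_t\Delta_{t+1}.$$

1. **The model is steady.** Set $W_0=(b_0,b_{-1},\dots)$ and $W_t=*$ for $t\ge1$. Draw $q_0$ independently of the bits from a law equivalent to Haar measure. Put $q_{t+1}=q_t\Delta_{t+1}$ and $O_t=(q_t,W_t)$. Since $C_0$ is a Borel function of $W_0$, the history encoder
$$U_t=q_0C_0q_0^{-1}q_t,\qquad V_t=\star$$
is equivariant. It has gauge $C_t$ and satisfies (U). The bit $b_{t+1}$ is independent of $\mathcal F_t$, which gives (K). Stationarity of the bits gives (S).

2. **The gauge is not constant.** Suppose that $C_0=c$. Then $C_1=c$ too, so $c$ commutes with both $g$ and $hg$. It therefore commutes with every $h_n$ and with $x_0$. This gives $g=x_0^{-1}cx_0=c$. Thus $g$ commutes with $h$, and $h=h_n\to e$, a contradiction. Point closure fails, and Theorem 4.1 gives $\varepsilon_0>0$.

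3. **Context recovers the gauge.** A window of length $m$ reveals $b_{t-m+1},\dots,b_t$. It therefore gives the product $\hat x$ of the first $m$ factors of $x_t$, and $d_G(\hat x,x_t)\le A\lambda^m$. Use $B=\hat xg^{-1}\hat x^{-1}\cdot Y_{t+1}$. For each of the two increments $\delta$, the map $x\mapsto xg^{-1}x^{-1}\delta$ is smooth, hence Lipschitz on the compact ball. It follows that $\varepsilon_m\le A\lambda^m$.

4. **The latent is not predictive.** Given $\mathcal F_t$, the next pose is uniform on $\{p,ph^{-1}\}$, where $p=q_tg^{-1}$. Two different values of $p$ can give the same pair only if $h^2=e$. The conditional law is thus an injective Borel function of $q_t$, and it determines $q_t$ measurably by Lusin–Souslin. Predictive sufficiency would therefore give $C_t=f(U_t)$ for a Borel $f$. Given the bits, $U_t$ is a right translate of $q_0$, so its law is equivalent to Haar measure. Then $f$ is Haar-almost everywhere equal to $C_t$ for almost every bit sequence. This makes $C_t$ constant, contrary to item 2. □

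## B PROOFS AND SHARPNESS OF THE BOUNDARY

### B.1 Preliminaries

We use the randomization lemma (Kallenberg, 2002, Lemma 3.22). Every probability kernel from a measurable space to a standard Borel space has the form $v\mapsto\mathcal L(f(v,\zeta))$, with $f$ jointly measurable and $\zeta$ uniform on $[0,1]$. The variable $\zeta$ is always taken independent of everything else.

If $X$ and $V$ are $\mathcal G$-measurable and $Q$ is any kernel, then
$$I(X;J\mid V)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(J\mid X,V)\|Q(V)\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(J\mid\mathcal G)\|Q(V)\big).\tag{5}$$
The middle term equals the first plus $\mathbb E\,\mathrm{KL}(\mathcal L(J\mid V)\|Q(V))$. The second inequality is convexity of relative entropy.

Under (U), let $K^{(n)}(v)$ be the law of $n$ innovations generated from $v$ by alternating $K$ and $\Phi$. The chain rule and convexity give
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(J_{t+1:t+n}\mid\mathcal F_t)\,\|\,K^{(n)}(V_t)\big)\le\sum_{i=0}^{n-1}\kappa_{t+i}.\tag{6}$$
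If (K) also holds, then
$$\mathcal L(J_{t+1:t+n}\mid\mathcal F_t)=K^{(n)}(V_t).\tag{7}$$
In a steady model, the law of $(C_t,V_t,J_{t+1:\infty})$ is therefore independent of $t$. In particular, the errors do not depend on the law of $\tau$.

### B.2 The general equivalence

**Lemma B.1 (Resampling the gauge).** *Let $V\in Z$ and $Y\in O$ be measurable functions of a random element $R$. Let $C,\tilde C$ be $G$-valued, with $\mathbb E\,d(C^{-1}Y,\tilde C^{-1}Y)\le a$. Put*
$$I=I(\tilde C;R\mid V),\qquad\varepsilon=\inf_B\mathbb E\,d(B(R),C^{-1}Y).$$
*Then some measurable $\chi$ satisfies*
$$\mathbb E\,d(\chi(V)^{-1}Y,C^{-1}Y)\le\varepsilon+\big(\sqrt{\varepsilon+a}+\sqrt I\big)^2 .$$

*Proof.* Let $C'=f(V,\zeta)$ realize $\mathcal L(\tilde C\mid V)$. Write $P$ and $Q$ for the laws of $(R,\tilde C)$ and $(R,C')$, with densities $p,q$ against $P+Q$. Then $\mathrm{KL}(P\|Q)=I$. By Jensen's inequality,
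$$\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}\le-2\log\int\sqrt{pq}\le I .$$
Fix $B$, with error $u$, and put $\ell(R,c)=d(B(R),c^{-1}Y)\in[0,1]$. The triangle inequality gives $\int\ell\,dP\le u+a$. Minkowski's inequality gives
$$\Big(\int\ell\,dQ\Big)^{1/2}\le\Big(\int\ell\,dP\Big)^{1/2}+\Big(\int\ell\,(\sqrt q-\sqrt p)^2\Big)^{1/2}\le\sqrt{u+a}+\sqrt I .$$
Applying the triangle inequality through $B(R)$, we obtain
$$\mathbb E\,d(C'^{-1}Y,C^{-1}Y)\le u+\big(\sqrt{u+a}+\sqrt I\big)^2 .$$
The left side does not depend on $B$, so we may replace $u$ by $\varepsilon$. By Fubini, some $z$ makes the error of $\chi=f(\cdot,z)$ at most this average. □

*Proof of Theorem 4.1.* Every $\chi$ defines an emitter through $B(v,j)=\chi(v)^{-1}y(j)$, so $\varepsilon_0\le\gamma_0$. Apply Lemma B.1 with $R=(V_\tau,J_{\tau+1})$, $C=\tilde C=C_\tau$ and $a=0$. In (5), take $Q=K$ and let $\mathcal G$ consist of $\tau$ and the history up to $\tau$. This gives $I\le\kappa$ and proves (3).

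Now assume (K) and let $\tau$ charge every time. For any measurable $\chi$,
$$\mathbb P\big(\chi(V_t)^{-1}Y_{t+1}=C_t^{-1}Y_{t+1}\mid\mathcal F_t\big)=K\big(V_t;\{j:C_t\chi(V_t)^{-1}y(j)=y(j)\}\big).$$
The right side equals one exactly when $C_t\chi(V_t)^{-1}\in N(V_t)$. Hence $\chi$ has zero error if and only if it witnesses $\mathrm{GC}_{\rm core}$. This shows $\mathrm{GC}_{\rm core}\Rightarrow\mathrm{EC}_{\rm eq}\Rightarrow\varepsilon_0=0$. Conversely, if $\varepsilon_0=0$, Lemma B.1 supplies a $\chi$ with zero error.

For sharpness, let $G$ be the even-weight subgroup of $(\mathbb Z/2)^n$, with $n\ge3$. It acts on $\{1,\dots,n\}\times\mathbb Z/2$ by $g\cdot(i,b)=(i,b+g_i)$. Take $q_t=0$, $V_t=\star$, $s(i)=(i,0)$, and independent uniform $W_t$ for $t\ge1$. An initial observation, in a separate family of free orbits, displays an independent uniform index $k$. Set $C_t=e_1+e_k$, where the $e_i$ are the coordinate vectors. Then (K) holds.

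Under 0–1 loss, the output $(i,(e_1)_i)$ is wrong only when $i=k$, so $\varepsilon_0\le1/n$. Any $\chi\in G$ differs from $C_t$ with probability at least $1-1/n$, and it then differs in at least two coordinates. Thus $\gamma_0\ge2(1-1/n)/n$, and $\gamma_0/\varepsilon_0\ge2(1-1/n)$. □

### B.3 Free actions with context

*Proof of Theorem 4.2.* Point closure always gives $\varepsilon_0=0$. Suppose that $G$ is distal and $\mathrm{EC}_\infty$ holds. Let $C'=f(V_\tau,\zeta)$ realize $\mathcal L(C_\tau\mid V_\tau)$. By (7), the pairs $(C',R^m_\sigma)$ and $(C_\tau,R^m_\sigma)$ have the same law.

Put $r=\Delta_{\tau+1}\cdots\Delta_\sigma$ and $r'=r\Delta_{\sigma+1}$. By (1), the emission target is $(r^{-1}C_\tau^{-1}r',W_{\sigma+1})$. Replacing $C_\tau$ by $C'$ leaves the expected error of every $B$ unchanged. The triangle inequality and left invariance give
$$\mathbb E\min\{1,d_G(e,r'^{-1}C_\tau C'^{-1}r')\}\le2\varepsilon_m .$$
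The function $\phi(c)=\inf_g\min\{1,d_G(e,g^{-1}cg)\}$ is upper semicontinuous, hence Borel. It satisfies $\mathbb E\phi(C_\tau C'^{-1})\le2\inf_m\varepsilon_m=0$. By distality, $\phi$ vanishes only at $e$. Therefore $C_\tau=f(V_\tau,\zeta)$. Fixing a suitable value of $\zeta$ gives point closure at every time.

If $G$ is not distal, choose $h\ne e$ and deterministic poses with $q_0=e$ and $q_t^{-1}hq_t\to e$. Let $W_0=\beta$ be a fair bit, let later shapes be constant, and put $U_t=h^\beta q_t$ and $V_t=t$. Both (K) and (U) hold, and point closure fails. The emitter $B=Y_{t+1}$ has loss $\min\{1,d_G(e,C_{t+1}^{-1})\}\to0$. Dominated convergence gives $\varepsilon_m\to0$. □

### B.4 Conditional independence along an isometric series

For the induction we retain only the variables $(V_t,J_t,C_t)$. Call these a *steady system on $G$* if they are adapted and satisfy (K), (S), the update of $V$, and (1), where $\Delta_t\in G$ is a fixed Borel function of $J_t$. Identity (7) and its stationarity consequence still hold. Let $\nu$ be the kernel $\mathcal L(C_t\mid V_t=\cdot)$, which is common to all times. The system is *screened* if
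$$\mathcal L(C_t\mid V_0,J_{1:t})=\nu(V_t)\quad\text{for all }t.$$

**Lemma B.2 (One layer).** *Let $M$ be a closed normal subgroup of $G$ with a compatible left-invariant metric $\rho$ preserved by conjugation by $G$. If $C_tM$ is a fixed measurable function of $V_t$ in a steady system, then the system is screened.*

*Proof.* Give each coset of $M$ the metric $\rho(c,c')=\rho(e,c^{-1}c')$. The conjugation $\alpha_g(c)=g^{-1}cg$ maps cosets isometrically onto cosets. For probability measures on one coset, put
$$D(\mu,\mu')=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\mu'\Big|:\ 0\le f\le1,\ f\text{ is 1-Lipschitz}\Big\}.$$
This is a metric, and it is preserved by every $\alpha_g$.

*Step 1: a conserved distance.* By (1) and (7),
$$\mu_t:=\mathcal L(C_t\mid V_0,J_{1:t})=(\alpha_{\Delta_1\cdots\Delta_t})_\#\nu(V_0),$$
$$\mu_t':=\mathcal L(C_t\mid V_1,J_{2:t})=(\alpha_{\Delta_2\cdots\Delta_t})_\#\nu(V_1).$$
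By hypothesis, $\nu(V_t)$ is carried by $C_tM$. Hence so are $\mu_t$ and $\mu'_t$, and
$$D(\mu_t,\mu_t')=D(\mu_1,\mu_1')\qquad(t\ge1).\tag{8}$$

*Step 2: convergence on each set.* For a Borel set $E\subseteq G$, put $a_t=\mathbb E[\mu_t(E)^2]$. Stationarity gives $\mathbb E[\mu'_t(E)^2]=a_{t-1}$. Since $V_1=\Phi(V_0,J_1)$, the variable $\mu_t'(E)$ is a conditional expectation of $\mu_t(E)$. Therefore
$$\mathbb E\big[(\mu_t(E)-\mu_t'(E))^2\big]=a_t-a_{t-1}.$$
These nonnegative terms have sum at most one, so they tend to zero.

*Step 3: convergence in $D$.* Fix $\eta>0$. Choose an open neighbourhood $\mathcal N$ of $e$ such that $\rho(e,x)\le\eta$ for all $x\in\mathcal N^{-1}\mathcal N\cap M$. Countably many left translates of $\mathcal N$ cover $G$. Making them disjoint gives a Borel partition $(E_i)$ whose cells meet each coset in sets of diameter at most $\eta$. Approximating a test function by a constant on each such set gives
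$$D(\mu_t,\mu_t')\le2\eta+\sum_i|\mu_t(E_i)-\mu_t'(E_i)|.$$
The expectation of the $i$th summand tends to zero by Step 2. It is at most $2\mathbb P(C_0\in E_i)$ by (S). Dominated convergence shows that the sum tends to zero in $L^1$, hence almost surely along a subsequence. By (8), $D(\mu_1,\mu_1')\le2\eta$.

Letting $\eta\downarrow0$ along a sequence gives $(\alpha_{\Delta_1})_\#\nu(V_0)=\nu(V_1)$. By stationarity, the same identity holds at every step. Iterating it gives $\mu_t=\nu(V_t)$. □

**Proposition B.3.** *Every steady system on a Polish group with an isometric series is screened.*

*Proof.* We use induction on the length of the series. Length zero is trivial. Put $M=G_1$ and $\bar C_t=C_tM$. The triple $(V_t,J_t,\bar C_t)$ is a steady system on the Polish group $G/M$, which has a shorter series. It is therefore screened, say with kernel $\bar\nu$.

Now enlarge the code to $\hat V_t=(V_t,\bar C_t)$. By (1), this code has a recursive update. Hence $(\hat V_t,J_t,C_t)$ is a steady system on $G$. Lemma B.2 shows that it is screened, say with kernel $\hat\nu$.

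Given $J_{1:t}$, each of $\bar C_0$ and $\bar C_t$ determines the other. Consequently
$$\mathcal L(C_t\mid V_0,J_{1:t},\bar C_t)=\hat\nu(V_t,\bar C_t).$$
Integrating out $\bar C_t$ gives
$$\mathcal L(C_t\mid V_0,J_{1:t})=\int\hat\nu(V_t,\bar c)\,\bar\nu(V_t;d\bar c).$$
The right side is a function of $V_t$, which is itself a function of $(V_0,J_{1:t})$. It therefore equals $\nu(V_t)$. □

### B.5 Structure of dilation-free Lie groups

**Lemma B.4.** *Let a linear group $\Gamma$ act irreducibly on a nonzero finite-dimensional vector space $E$ over $\mathbb Q$ or $\mathbb R$. If all eigenvalues of its elements have modulus one, then $\Gamma$ preserves an inner product on the real extension of $E$.*

*Proof.* The linear span $\mathcal A$ of $\Gamma$ is a finite-dimensional algebra with a faithful simple module. By Wedderburn's theorem it is simple. The radical of the form $(a,b)\mapsto\operatorname{tr}(ab)$ is a two-sided ideal. It does not contain the identity, so it is zero.

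Choose a basis $g_1,\dots,g_l\in\Gamma$ of $\mathcal A$. The functions $a\mapsto\operatorname{tr}(ag_i)$ are then linear coordinates on $\mathcal A$. On $\Gamma$ they are bounded by $\dim E$. Thus $\Gamma$ is a bounded group, and its closure is a compact group. Average any inner product over that closure. □

**Lemma B.5.** *A dilation-free Lie group has an isometric series.*

*Proof.* We use induction on $\dim G$. In dimension zero, use the discrete metric. Otherwise, let $M$ be a closed connected normal subgroup of least positive dimension, with Lie algebra $\mathfrak m$. Its solvable radical is closed, connected and normal in $G$. Hence $M$ is semisimple or solvable.

If $M$ is solvable, the closure of $[M,M]$ is a proper connected subgroup of $M$ that is normal in $G$. It is therefore trivial, and $M$ is abelian. The maximal torus of $M$ is also normal in $G$. Three cases remain.

- If $M$ is a vector group, minimality makes $\mathfrak m$ irreducible under $\mathrm{Ad}(G)$.
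- If $M$ is a torus, $\mathrm{Ad}(G)$ preserves the lattice $\ker\exp\subset\mathfrak m$. Invariant rational subspaces give closed normal subtori. Hence the rational span of the lattice is irreducible over $\mathbb Q$.
- If $M$ is semisimple, $G$ permutes the simple ideals of $\mathfrak m$. Every invariant subspace of $\mathfrak m$ is an ideal. Summing the simple ideals over each orbit therefore decomposes $\mathfrak m$ into irreducible subspaces.

In each case, Lemma B.4 gives an $\mathrm{Ad}(G)$-invariant inner product on $\mathfrak m$. The associated left-invariant Riemannian distance on $M$ is preserved by conjugation. The quotient $G/M$ is dilation-free and has smaller dimension. Pull its series back to $G$ and add $M$ as the first layer. □

### B.6 Arbitrary actions with context

*Proof of Theorem 4.3.* Suppose that $G$ has an isometric series. By Lemma B.5, this covers statement 1. Proposition B.3 gives $\mathcal L(C_t\mid V_0,J_{1:t})=\nu(V_t)$. By (K), $J_{t+1}$ is conditionally independent of $\mathcal F_t$ given $V_t$. It can therefore be added to the conditioning, which proves statement 2.

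Assume statement 2. In a steady model $\varepsilon_m\le\varepsilon_0$, because an emitter can ignore its window. For the reverse inequality, evaluate any window-$m$ map $B$ at time $m$. Let $B'=f(V_m,J_{m+1},\zeta)$ realize the conditional law of $B(R_m^m)$ given $(V_m,J_{m+1})$. Given this pair, both $B(R^m_m)$ and $B'$ are independent of $C_m$. They therefore have the same expected error. Fixing a suitable value of $\zeta$ gives a window-0 emitter that is at least as accurate. This proves statement 3.

Statement 3 makes $\mathrm{EC}_\infty$ equivalent to $\varepsilon_0=0$, so Theorem 4.1 gives statement 4. Finally, Theorem 3.1 shows that statement 4 fails if $G$ contains a dilation. □

## C PROOF AND SHARPNESS OF THE FINITE-HORIZON BOUND

### C.1 Proof of Theorem 5.1

Constants depend only on $G$, its metric and $L$. Put $n=\dim G$, which we may assume is positive.

*Step 1: distortion and volume.* By the Guivarc'h–Jenkins theorem, $G$ is dilation-free. In particular $|\det\mathrm{Ad}_g|=1$, so Haar measure is bi-invariant.

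Apply Lemma B.4 to the factors of a composition series of the adjoint representation. In a suitable basis, each $\mathrm{Ad}_g$ is an orthogonal block-diagonal matrix plus a strictly block-upper-triangular matrix. For $|g|\le1$, the second part has norm at most some constant $b$. Expand a product of $l$ such matrices. Terms with $n$ or more strictly triangular factors vanish, so the product has norm at most $\sum_{i<n}(lb)^i$. Subdividing a geodesic writes any $g$ as a product of at most $1+|g|$ elements of length at most one. Hence, for some $A_1\ge1$,
$$\|\mathrm{Ad}_g\|\le A_1(1+|g|)^n,\qquad|g^{-1}xg|\le A_1(1+|g|)^n|x|.\tag{9}$$
The second bound follows by applying conjugation to a path from $e$ to $x$. Polynomial growth also gives a $k$ with $z:=\int(1+|g|)^{-k}dg<\infty$.

*Step 2: smooth the gauge.* Put $r_t=\Delta_1\cdots\Delta_t$. Let $\xi$ be independent of the model and of $\tau$, and Haar-uniform on the ball $\mathcal B$ about $e$ of radius
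$$\eta=\big[A_1LT(1+2LT^2)^n\big]^{-1}.$$
Define $\xi_t=r_t^{-1}\xi r_t$ and $\tilde C_t=\xi_tC_t=r_t^{-1}\xi C_0r_t$. This process also satisfies (1). Invariance of the loss gives
$$d(\tilde C_t^{-1}Y_{t+1},C_t^{-1}Y_{t+1})=d\big(\xi_{t+1}^{-1}s(W_{t+1}),s(W_{t+1})\big)\le\min\{1,L|\xi_{t+1}|\}.$$
For $t<2T$, Markov's inequality gives $\mathbb P(|r_{t+1}|>2LT^2)\le1/T$. Outside this event, (9) gives $L|\xi_{t+1}|\le1/T$. Therefore
$$\mathbb E\,d(\tilde C_\sigma^{-1}Y_{\sigma+1},C_\sigma^{-1}Y_{\sigma+1})\le2/T.\tag{10}$$

*Step 3: bound the entropy range.* Write $\mathrm{Ent}$ for differential entropy against Haar measure. Let $\theta\le2T$ be a random time independent of the model and $\xi$. Let $S$ be any measurable function of the model and $\theta$.

Given the model and $\theta$, the variable $\tilde C_\theta$ is uniform on a set of measure $\operatorname{vol}\mathcal B$. Its conditional density given $S$ is therefore at most $1/\operatorname{vol}\mathcal B$. Also $\mathbb E|\tilde C_\theta|\le4LT+L+1$. Gibbs' inequality against the density $z^{-1}(1+|g|)^{-k}$, followed by Jensen's inequality, now gives
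$$H_-:=\log\operatorname{vol}\mathcal B\ \le\ \mathrm{Ent}(\tilde C_\theta\mid S)\ \le\ \log z+k\log(4LT+L+2)=:H_+ .$$
Since $\operatorname{vol}\mathcal B$ is at least a constant times $\eta^n$, we have $H_+-H_-\le A_2\log T$. All entropies below are finite.

*Step 4: compute the information in a window.* Put $R=R^m_\sigma=(V_\tau,J_{\tau+1:\sigma+1})$. The code $V_\sigma$ is a function of $R$. Given $R$, the variable $\tilde C_\sigma$ is a fixed conjugate of $\tilde C_\tau$, so the two have the same conditional entropy. Thus
$$\begin{aligned}I:=I(\tilde C_\sigma;R\mid V_\sigma)&=\mathrm{Ent}(\tilde C_\sigma\mid V_\sigma)-\mathrm{Ent}(\tilde C_\tau\mid R)\\&=\mathrm{Ent}(\tilde C_\sigma\mid V_\sigma)-\mathrm{Ent}(\tilde C_\tau\mid V_\tau)+I(\tilde C_\tau;J_{\tau+1:\sigma+1}\mid V_\tau).\end{aligned}$$
Apply (5) with $Q=K^{(m+1)}$, letting $\mathcal G$ consist of $\tau$, $\xi$ and the history up to $\tau$. By (6), the last term is at most $(m+1)\bar\kappa$.

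*Step 5: cancel the common times.* Put $p=m/T$. Each of $\tau$ and $\sigma$ lies in $\{m,\dots,T-1\}$ with probability $1-p$, and is then uniform on that set. Let $H_*=\mathrm{Ent}(\tilde C_\theta\mid V_\theta)$ for $\theta$ uniform on it.

Conditioning on the indicator of this event cannot increase entropy. It lowers entropy by at most the entropy of the indicator, which is at most $p(1+\log T)$. Consequently
$$\mathrm{Ent}(\tilde C_\tau\mid V_\tau)\ge(1-p)H_*+pH_-,$$
$$\mathrm{Ent}(\tilde C_\sigma\mid V_\sigma)\le(1-p)H_*+pH_++p(1+\log T).$$
Combining these bounds with Steps 3 and 4 gives $I\le(m+1)\bar\kappa+A_3\,m\log T/T$.

Finally, Lemma B.1 and (10) give
$$\gamma_m\le\varepsilon_m+\big(\sqrt{\varepsilon_m+2/T}+\sqrt I\big)^2\le3\varepsilon_m+4/T+2I.$$
This proves (4). □

### C.2 Both remainder terms are needed

**Example C.1 (Leakage through the innovations).** Take a free aligned SO(2) model with $q_t=e$ and the pose loss for arc length. Let $C_t$ be rotation by $\pi\beta$, where $\beta$ is a fair bit. Put $V_t=t\bmod(m+1)$. Let $W_t=\beta$ when $V_t=0$, and $W_t=*$ otherwise. Take $K$ to be the law of the next innovation given $V_t$.

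Every window reveals $\beta$, so $\varepsilon_m=0$. The code is independent of $\beta$, and the two possible targets are at distance one, so $\gamma_m\ge1/2$. The defect equals $\log2$ once per period and vanishes otherwise. Hence $(m+1)\bar\kappa\to\log2$ as $T\to\infty$. The coefficient of $\bar\kappa$ must therefore be at least $(m+1)/(2\log2)$.

**Example C.2 (Forgetting one scale at a time).** Let SE(2) carry its standard left-invariant metric and act on the plane, with Euclidean distance truncated at one. Adjoin a fixed point $*$, and adjoin free orbits with the pose loss to hold the first observation. Different orbits are at distance one.

Fix an integer $b\ge2$. For large $T$ and $m\le\sqrt T$, put $n=\lfloor\frac12\log_bT\rfloor$. The first observation displays independent fair bits $\beta_1,\dots,\beta_n$. Let $q_0=e$, and let $C_0$ be rotation about the origin by $\theta=\sum_k\beta_kb^{-k}$. Put $U_t=C_0q_t$.

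The poses are deterministic translations along the first axis, with steps of length at most one. They wait at the origin for $m$ steps, travel to $b^n$, and return. For $k=n,\dots,1$, they pause at $b^k$ from time $t_k$ to time $t_k+m$. Since $2b^n+nm\le T$ for large $T$, all pauses fall within the evaluation period. Set $O_{t+1}=(b^k,0)$ for $t_k\le t<t_k+m$, and $O_{t+1}=*$ at all other times. The code $V_t$ holds the clock $t$ and those $\beta_k$ for which $t<t_k$. Then (K), (U) and the hypotheses of Theorem 5.1 hold with $L=1$.

During pause $k$, the code does not contain $\beta_k$. Flipping this bit moves the target by $2b^k\sin(b^{-k}/2)\ge1/2$. Every readout of the code therefore has expected loss at least $1/4$. The window still contains $\beta_1,\dots,\beta_k$, and using those bits gives loss at most $b^k\sum_{j>k}b^{-j}\le1/(b-1)$. Outside the pauses, the output $*$ has zero loss. Hence
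$$\gamma_m\ge\frac{nm}{4T},\qquad\varepsilon_m\le\frac{nm}{(b-1)T}.$$
Given any $a>0$, choose $b\ge8a+1$. Then $\gamma_m-a\varepsilon_m\ge nm/(8T)$, which has order $m\log T/T$.

## D PROOF OF AUTOMATIC CLOSURE

*Proof of Theorem 6.1.* Assume statement 1. Equivariance gives
$$(C_t,V_t)=F(q_t^{-1}O_t,q_t^{-1}O_{t-1},\dots),\qquad q_t^{-1}O_{t-k}=(\Delta_{t-k+1}\cdots\Delta_t)^{-1}s(W_{t-k}).$$
Thus $(C_t,V_t)$ is a fixed measurable function of $(J_t,J_{t-1},\dots)$, and the model is steady.

For a Borel set $E\subseteq G$, Proposition B.3 and Lemma B.5 give $\nu(V_t)(E)=\mathbb P(C_t\in E\mid V_0,J_{1:t})$. Dropping $V_0$ from the conditioning can only increase the squared error. By stationarity,
$$\mathbb E\big|\mathbf 1_E(C_t)-\nu(V_t)(E)\big|^2\le\mathbb E\big|\mathbf 1_E(C_0)-\mathbb P(C_0\in E\mid J_{-t+1:0})\big|^2 .$$
The right side tends to zero by martingale convergence, because $C_0$ is a function of $(J_u)_{u\le0}$. The left side does not depend on $t$, so it is zero. Taking $E$ in a countable generating algebra gives $\nu(V_t)=\delta_{C_t}$. If $f(v,\zeta)$ realizes $\nu(v)$, then $\chi=f(\cdot,z)$ witnesses point closure for almost every $z$. This proves statement 2.

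Statement 2 implies statement 3 by the argument of Anonymous (2026, Theorem 5.2). Indeed, point closure gives
$$O_{t+k}=U_t\chi(V_t)^{-1}\Delta_{t+1}\cdots\Delta_{t+k}\cdot s(W_{t+k}).$$
By (7), the conditional law of $J_{t+1:\infty}$ given $\mathcal F_t$ is a measurable function of $V_t$. The conditional law of the future observations is therefore a measurable function of $(U_t,V_t)$.

Finally, suppose that $G$ contains a dilation. Use the construction of Appendix A with $O=G$ and a constant shape at every time. Extend the poses to negative times by $q_{t-1}=q_t\Delta_t^{-1}$. For $t\ge0$ we have $\mathcal F_t=\sigma(q_0,b_u:u\le t)$, so (K) still holds.

The pasts whose increments all lie in $\{g^{-1},g^{-1}h^{-1}\}$ form an invariant Borel set. On that set, the encoder reads the bits from the increments, forms $C_t$ by (2), and outputs $(q_tC_t,\star)$. This is one equivariant map, and it satisfies (U). Items 2 and 4 of Appendix A apply unchanged, so its latent is not a predictive state. Hence statement 3 implies statement 1. □
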